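\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent{\em Proof:} }{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Paying for Targeting:\\ Truthful Data Markets for Price-Taking Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design truthful marketplaces for targeting data. Advertisers with bounded values bid in second price auctions, at prices that are independent of their values and of the data and are unaffected by the marketplace. An operator buys data and applies it to their bids. Suppose that each price distribution is continuous, has full support on the range of values, and is $K$-regular: conditional on any interval of values, its median is at least a $1/K$ fraction of the interval's length from either end. When the costs of the data sources are known, we give a prior-free, truthful, individually rational mechanism that covers its costs in expectation and has welfare at least $V(S)-O(\log K)\,c(S)$ for every bundle $S$ of total value $V(S)$ and cost $c(S)$. The bound allows arbitrary complementarities and does not depend on the number of advertisers or sources. By contrast, mechanisms that only sell access to $n$ advertisers need a coefficient of $\Omega(\log n)$. When $m$ providers have private costs, we obtain $(1-\epsilon)V(S)-O(\epsilon^{-1}m\log K)\,c(S)$. For every such price distribution, with its least $K$, both coefficients are optimal up to constant factors, the first in large markets and the second for fixed $\epsilon\le 1/2$. The mechanisms work by charging for the auctions whose outcome the data changes.
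\end{abstract}

\section{Introduction}

A list of users who are about to move house is expensive to compile and costs nothing to reuse. Mortgage brokers, furniture stores and internet providers would all bid differently if they had it. Each of them would also like the others to pay for it, and each can plausibly claim that it adds little to what she already knows. Matters get worse when many lists are on offer, since one may duplicate another, and two may be useful only in combination. Which lists should a marketplace buy, and how should it raise the money?

Bhawalkar, Hummel and Vassilvitskii \cite{BHV} worked out what such data is worth to a bidder in a second price auction. They found that additional sources need not have diminishing returns, and that a publisher cannot recover the value of its data from an advertiser's average bids. They closed by asking for truthful, welfare maximizing mechanisms on which a marketplace could be built.

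The theory of cost sharing suggests a discouraging answer. Data is an excludable public good, and a truthful mechanism that pays for such a good by selling access to $n$ buyers must sometimes lose $\Omega(\log n)$ times its cost \cite{DMRS,DO}. Targeting data, however, is useful only when it changes the outcome of an auction, and an operator who places the bids can see when this happens. We show that charging for these events removes the dependence on $n$. What remains is the logarithm of a single parameter $K$ of the distribution of competing bids. This parameter is $2$ for the uniform distribution, at most $1+\gamma$ when the density varies by a factor of at most $\gamma$, and at most $2d$ against $d$ independent uniform rivals.

As in the basic model of \cite{BHV}, values are bounded and each advertiser takes the distribution of competing bids as given. In particular, we do not treat the effect of one customer's bids on the prices faced by another. Our results are as follows.

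\smallskip
{\em Metering} (Section \ref{sec:meter}). The advertiser names a reference bid that does not use the data, and pays a fee whenever her actual bid leads to a different outcome. A suitable fee collects an $\Omega(1/\log K)$ share of the value of the data from every advertiser, whatever her values, her own data and her choice of reference. With uniform prices the share is $1/4$.

{\em Known Costs} (Section \ref{sec:known}). Our main result, Theorem \ref{t:main}, is a deterministic, truthful, individually rational mechanism that covers its costs in expectation and has welfare at least $V(S)-O(\log K)\,c(S)$ for every bundle $S$. It needs to know only $K$ and the costs. There may be any number of advertisers and sources, and the signals may be correlated in any way.

{\em Private Costs} (Section \ref{sec:private}). When each of $m$ sources belongs to a provider with a private cost, we obtain welfare at least $(1-\epsilon)V(S)-O(\epsilon^{-1}m\log K)\,c(S)$ with a mechanism that is truthful on both sides and has no expected deficit.

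{\em Limits} (Section \ref{sec:limits}). The revenue share and both coefficients are optimal up to constant factors (the first coefficient as $n$ grows, the second for fixed $\epsilon\le1/2$). This holds separately for each continuous price distribution with full support on the range of values. If such a distribution is not $K$-regular for any $K$, then no guarantee of these forms is possible.

\subsection{Related Work}

The closest work is on cost sharing. The Shapley mechanism \cite{MS} loses $O(\log n)$ times the cost of an excludable public good, and \cite{DMRS} proves a matching lower bound for truthful mechanisms. Measuring the loss as a multiple of cost is due to \cite{RS}. For several goods and general valuations, Dobzinski and Ovadia \cite{DO} obtain the factor $O(\log n)$ by running VCG with an artificial cost function. We borrow that device. Their outcomes specify who has access to each good, whereas ours specify prices of use, which is why the lower bound does not apply to us. Financing a fixed cost by markups goes back to \cite{Ramsey}, and our lower bound for known costs uses a large market argument in the manner of \cite{MP,Norman}.

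A second line of work concerns profit guarantees without a prior. Bergemann, Heumann and Morris \cite{BHM} show that a seller with isoelastic costs secures an optimal share of the surplus with a constant markup, and they bound the share for some other convex costs. For a fixed reference bid our fee is such a markup. The constant $1/4$, and the Pareto prior that shows it is tight, come from their quadratic case. Their buyer has a one-dimensional type and an outside option of zero. Ours has a private information structure and can bid without the data.

There is also a literature on selling information. The sellers in \cite{BKP,BBS} maximize revenue against a known prior. Charging for the use of information, instead of for access to it, appears in \cite{AP} for investment funds and in \cite{ES} for advice, again in Bayesian models. The marketplace of \cite{ADS} prices gains in prediction accuracy for buyers with one private parameter. Substitutes and complements among signals are studied in \cite{CW}; we assume neither.

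What we add is a meter whose reference point the buyer chooses herself, and a way of stacking such meters so that a market with many sources pays for itself at a loss independent of its size.

\section{Preliminaries}
\label{sec:model}

An advertiser's value for an impression is a random variable $w\in[0,1]$. She has a signal $X$ of her own, and there are $m$ sources with signals $Y_1,\dots,Y_m$. All signals take finitely many values. The joint distribution of $(w,X,Y_1,\dots,Y_m)$ is arbitrary, and is her private type. For a bundle $S$ of sources, let $v_S=\E[w\mid X,(Y_s)_{s\in S}]$. An {\em $S$-bid} is a function of $X$ and $(Y_s)_{s\in S}$ with values in $[0,1]$.

The impression is sold in a second price auction. The highest competing bid $p$, which we call the price, is integrable and independent of $w$ and the signals. Its cdf $F$ is continuous, and strictly increasing on $[0,1]$; the price may also fall outside this interval. An advertiser with value $v$ who bids $b$ instead of $v$ loses
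\[
D(v,b)=\int_{[v,b]}|v-p|\,dF(p),
\]
where $[v,b]$ denotes the interval between $v$ and $b$ in either order.

The {\em gain} $\Gamma(b)$ of a bid is its expected utility minus that of the bid $v_\emptyset$. The {\em value} of a bundle is $V(S)=\Gamma(v_S)$. Conditioning on the signals gives
\begin{equation}\label{e:gain}
\Gamma(b)=V(S)-\E D(v_S,b)\qquad\text{for every $S$-bid $b$.}
\end{equation}
It follows that $V$ is monotone and at most $1$, and that every $\emptyset$-bid $r$ satisfies
\begin{equation}\label{e:ref}
\E D(v_S,r)=V(S)+\E D(v_\emptyset,r)\ \ge\ V(S).
\end{equation}

We call $F$ {\em $K$-regular} if, for all $r,b\in[0,1]$, the part of $[r,b]$ within distance $|b-r|/K$ of $r$ carries at most half of the probability of $[r,b]$. Let $K(F)\in[2,\infty]$ be the least such $K$. Finiteness of $K(F)$ is the quasisymmetry condition of \cite{BA} for $F^{-1}$.

A marketplace has $n$ advertisers, and advertiser $i$ faces a fixed price distribution $F_i$. With several advertisers, $\Gamma$ and $V$ denote the sums of the individual $\Gamma_i$ and $V_i$. Source $s$ costs $c_s\ge0$, and $c(S)=\sum_{s\in S}c_s$. The operator buys a bundle $T$, which it can then use for everyone. It keeps the signals and bids on behalf of its customers, who pay the auction prices and any further charges that it sets. An advertiser may instead bid alone without the data, but she cannot do both. {\em Welfare} is the total gain of the submitted bids minus $c(T)$, so it includes any surplus kept by the operator.

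All parties are risk neutral with quasilinear utility, and all quantities are expectations over impressions and over the coins of the mechanism. A mechanism is {\em truthful} if honest reporting is a dominant strategy. It is {\em individually rational} if no honest participant does worse than by staying out. It is {\em solvent} if, under honest reporting at every profile of types, the expected charges cover what the operator pays for data. We do not restrict computation or communication.

\section{Metering Basics}
\label{sec:meter}

We first fix one advertiser and a bundle $S$ that the operator already holds.

\subsection{The Meter}

Under a {\em meter with rate $\lambda$}, the advertiser chooses an $\emptyset$-bid $r$, her {\em reference}, and an $S$-bid $b$, which is submitted. If $b$ and $r$ lead to the same outcome, she pays no fee. If one wins and the other loses, we say that the auction is {\em flipped}, and she pays $\lambda|p-r|$. Given the signals, her expected fee is $\lambda D(r,b)$. Running the meter requires no knowledge of her type or of $F$.

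\begin{lemma}\label{l:response}
For $v,r\in[0,1]$ and $\lambda>0$, the unique maximizer of $D(v,r)-D(v,b)-\lambda D(r,b)$ over $b\in[0,1]$ is $b=(v+\lambda r)/(1+\lambda)$. The maximum is
\[
g_\lambda(v,r)=\int_{[r,v]}\big(|v-p|-\lambda|p-r|\big)^+\,dF(p).
\]
\end{lemma}
\begin{proof}
Moving the bid from $r$ to $b$ flips the auctions with $p\in[r,b]$. A flip adds $|v-p|$ to the utility if $p\in[r,v]$, and subtracts it otherwise. In both cases it costs $\lambda|p-r|$. The profitable flips are therefore those with $p$ between $r$ and $(v+\lambda r)/(1+\lambda)$.
\end{proof}

Regularity enters our mechanisms only through the next lemma. From now on $B=2K^3$.

\begin{lemma}\label{l:regular}
If $F$ is $K$-regular, then for all $v,r,b\in[0,1]$:
\begin{itemize}
\item[(a)] $D(r,v)\le 2K\,D(v,r)$;
\item[(b)] $D(v,r)-D(v,b)\le \frac14D(v,r)+B\,D(r,b)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M$ be the probability of $[r,v]$. At least half of it lies at distance $|v-r|/K$ or more from $v$, so $D(v,r)\ge M|v-r|/(2K)$. Since $D(r,v)\le M|v-r|$, this proves (a).

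For (b) we must show that $g_B(v,r)\le D(v,r)/4$. Let $M'$ be the probability of the half of $[r,v]$ next to $r$. Then $D(v,r)\ge M'|v-r|/2$. The flips that are profitable at rate $B$ lie within $|v-r|/(2K^3)$ of $r$. By three applications of regularity they have probability at most $M'/8$. Hence $g_B(v,r)\le M'|v-r|/8$.
\end{proof}

Part (a) says that at a low rate the advertiser keeps most of the value of the data. Part (b) says that at a high rate she keeps little of it. The point is that ``low'' and ``high'' depend only on $K$. No such statement is possible for a price of access, which is high or low only in comparison with her private value.

\subsection{Revenue without a Prior}

The {\em random meter} asks for the reference, then draws $\lambda$ so that $\ln\lambda$ is uniform on $[\ln\frac1{8K},\ln B]$, and then asks for the bid.

\begin{theorem}\label{t:share}
\begin{itemize}
\item[(a)] If $F$ is $K$-regular, the random meter is individually rational. Whatever reference the advertiser names, it collects at least $V(S)/(16\ln K)$ when she then bids optimally.
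\item[(b)] Let $F$ be uniform on $[0,1]$ and let $\alpha=1/(1+\lambda)$. At rate $\lambda>0$ the best reference is $v_\emptyset$, the expected fee is $\alpha(1-\alpha)V(S)$, and the advertiser's gain net of fees is $\alpha V(S)$.
\end{itemize}
\end{theorem}
\begin{proof}
The choice $b=r=v_\emptyset$ gives a net gain of zero, so any meter is individually rational. Fix the signals and write $v=v_S$. By Lemma \ref{l:response}, the fee at rate $\lambda$ is
\[
\int_{[r,v]}\lambda|p-r|\,\one\{\lambda|p-r|<|v-p|\}\,dF(p).
\]
The rate has density $1/(\lambda L)$, where $L=\ln(16K^4)\le8\ln K$. Integrating over $\lambda$ first, we find that the expected fee is $\big(g_{1/(8K)}(v,r)-g_B(v,r)\big)/L$. Taking $b=v$ and using Lemma \ref{l:regular}(a) gives $g_{1/(8K)}(v,r)\ge\frac34D(v,r)$, while Lemma \ref{l:regular}(b) gives $g_B(v,r)\le\frac14D(v,r)$. So the fee is at least $D(v,r)/(2L)$. Averaging over the signals and using (\ref{e:ref}) proves (a).

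For uniform prices, $D(v,b)=(v-b)^2/2$ and the optimal bid is $r+\alpha(v-r)$. The fee is then $\alpha(1-\alpha)D(v,r)$, and $g_\lambda(v,r)=\alpha D(v,r)$. By (\ref{e:gain}) the net gain is $V(S)-(1-\alpha)\E D(v_S,r)$. Part (b) now follows from (\ref{e:ref}).
\end{proof}

The advertiser cannot escape the fee by choosing a misleading reference, because by (\ref{e:ref}) any reference other than $v_\emptyset$ makes the data look more useful than it is. The fee also tells the operator what passive observation cannot \cite{BHV}. If an optimizing advertiser pays an expected fee of $t$ under the random meter, then $t\le V(S)\le16t\ln K$. With uniform prices and $\lambda=1$, the value is exactly $4t$.

\section{A Marketplace with Known Costs}
\label{sec:known}

We now let the operator decide what to buy. We use the following standard form of the VCG mechanism \cite{Clarke,Groves}. Suppose that advertiser $i$ has a value $N_i(o)\ge0$ for each outcome $o$, and that $\varphi$ is a function of the outcome fixed in advance. Choose $o^*$ to maximize $\sum_iN_i(o)-\varphi(o)$, and charge advertiser $i$
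\[
\max_o\Big[\sum_{j\ne i}N_j(o)-\varphi(o)\Big]-\Big[\sum_{j\ne i}N_j(o^*)-\varphi(o^*)\Big].
\]
This is truthful, and the charge lies between $0$ and $N_i(o^*)$. We call $\varphi$ the {\em virtual cost}.

Our outcomes specify the data and the meters. The value $N_i(o)$ is the largest gain net of fees that advertiser $i$ can obtain under $o$, and she chooses her bids after $o^*$ is announced. Truthfulness and individual rationality are then automatic. To prove solvency, we show that the meters alone pay for the data.

\subsection{One Source and Uniform Prices}

The simplest case shows why the virtual cost should be logarithmic in the rate.

\begin{theorem}\label{t:uniform}
Suppose that all prices are uniform on $[0,1]$ and that there is one source, of cost $c>0$ and total value $V$. There is a deterministic, truthful, individually rational and solvent mechanism whose welfare is $0$ if $V<4c$, and $\frac12\big(V+\sqrt{V^2-4cV}\big)\ge V-2c$ otherwise. In particular, its welfare is always at least $V-4c$.
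\end{theorem}
\begin{proof}
An outcome is either no purchase, with virtual cost $0$, or a purchase together with a meter whose parameter is $\alpha\in[\frac12,1)$. In the latter case let $\varphi(\alpha)=2c+c\ln\frac{\alpha}{1-\alpha}$. By Theorem \ref{t:share}(b) the objective is $\alpha V-\varphi(\alpha)$. It equals $V/2-2c$ at $\alpha=\frac12$, and its derivative $V-\frac{c}{\alpha(1-\alpha)}$ is decreasing.

If $V<4c$, the objective is negative and nothing is bought. Otherwise the source is bought, breaking ties in its favor, and $\alpha(1-\alpha)V=c$. The fees then equal $c$, and the welfare is $\alpha V=V-c/\alpha$. Solving for $\alpha$ gives the formula.
\end{proof}

The virtual cost is chosen so that the first order condition for the rate is the budget constraint. No advertiser has to be pivotal or excluded, so it does not matter how thinly $V$ is spread among them.

\subsection{Multiple Sources}

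With many sources, one meter is a poor guide to what should be bought. Its virtual cost for a bundle grows like $c\ln(V/c)$. If some cheap source has an enormous value, the logarithm is large, and further sources are rejected even when they are worth many times their cost. We avoid this by metering each scale of cost separately.

\begin{theorem}\label{t:main}
Suppose that every $F_i$ is $K$-regular. There is a deterministic, truthful, individually rational and solvent mechanism, depending only on $K$ and the costs, whose welfare at every profile of types is at least
\[
\max_S\ \big[\,V(S)-480\ln K\cdot c(S)\,\big].
\]
\end{theorem}

We describe the mechanism and then prove the theorem in three lemmas. Free sources are made available to everyone and treated as part of $X$, so we may assume that the least cost $c_{\min}$ of a source is positive. Let
\[
\Lambda=\ln B,\qquad a_0=0,\qquad a_l=2^{l+1}c_{\min}\quad(l\ge1),
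\]
and note that $\ln16\le\Lambda\le4\ln K$.

An outcome consists of a depth $k\ge0$, a chain $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_k$ with $c(T_l)\le a_l/2$, and rates $\lambda_1,\dots,\lambda_k\in(0,B]$. The operator buys $T_k$. Advertiser $i$ chooses a $T_l$-bid $b^i_l$ for each $l=0,\dots,k$, and the last of these is submitted. Layer $l$ is a meter with rate $\lambda_l$, reference $b^i_{l-1}$ and bid $b^i_l$. Thus
\[
N_i(o)=\max_{b^i_0,\dots,b^i_k}\Big[\Gamma_i(b^i_k)-\sum_{l=1}^k\lambda_l\,\E D_i(b^i_{l-1},b^i_l)\Big].
\]
This is nonnegative, since she can use $v_\emptyset$ in every layer. The mechanism is VCG with virtual cost
\[
\varphi(o)=4\Lambda a_k+\sum_{l=1}^k a_l\Big(\ln\frac{B}{\lambda_l}-1+\frac{\lambda_l}{B}\Big).
\]
Every term of $\varphi$ is nonnegative, and $\varphi$ tends to infinity if the depth grows or a rate tends to zero. Each $N_i$ is bounded and continuous in the rates, so all the required maxima exist.

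For the analysis, write $b_l$ and $v_S$ for the profiles of bids of all advertisers, and let
\[
\Delta(b,b')=\sum_i\E D_i(b^i,b'^i).
\]
Since $2K\le B$, Lemma \ref{l:regular} gives, for all profiles $v,b,b'$,
\begin{align}
\Delta(b,b')&\le B\,\Delta(b',b),\label{e:sym}\\
\Delta(v,b)-\Delta(v,b')&\le\tfrac14\Delta(v,b)+B\,\Delta(b,b').\label{e:tri}
\end{align}
Let $\psi_a(y)=a\ln(1+y/a)$. This function is nondecreasing in $a>0$ and in $y\ge0$, it is subadditive in $y$, and
\begin{equation}\label{e:psi}
\psi_a(My)\ \le\ \psi_a(y)+a\ln M\ \le\ y+a\ln M\qquad(M\ge1).
\end{equation}
A {\em plan} is a chain as above together with bids $b_0,\dots,b_k$. The {\em usage} of layer $l$ is $Q_l=\Delta(b_{l-1},b_l)$, and the {\em score} of the plan is
\[
\Gamma(b_k)-4\Lambda a_k-\sum_{l=1}^k\psi_{a_l}(BQ_l).
\]
In the next three lemmas, reports are honest, and the plan consists of the chosen chain and any bids that are optimal for the advertisers.

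\begin{lemma}\label{l:score}
The plan has the maximum score among all plans, and $\lambda_l=a_lB/(a_l+BQ_l)$ for every $l$.
\end{lemma}
\begin{proof}
The outcome and the bids jointly maximize $\Gamma(b_k)-\sum_l\lambda_lQ_l-\varphi(o)$. For a fixed plan, the expression
\[
\lambda Q_l+a_l\big(\ln(B/\lambda)-1+\lambda/B\big)
\]
is strictly convex in $\lambda$. It is minimized at $\lambda=a_lB/(a_l+BQ_l)\in(0,B]$, where it equals $\psi_{a_l}(BQ_l)$. So optimizing the rates of any plan yields its score.
\end{proof}

\begin{lemma}\label{l:solvent}
If $k\ge1$, the fees from layer $k$ are at least $c(T_k)$.
\end{lemma}
\begin{proof}
Let $a=a_k$. By Lemma \ref{l:score} these fees are $\lambda_kQ_k=aBQ_k/(a+BQ_k)$. Since $c(T_k)\le a/2$, it suffices to show that $BQ_k\ge a$. Suppose not. Let
\[
v=v_{T_k},\qquad Z=\Delta(v,b_{k-1}),\qquad g=\Gamma(b_k)-\Gamma(b_{k-1})=Z-\Delta(v,b_k),
\]
where the last equality is (\ref{e:gain}). By (\ref{e:tri}), $g<Z/4+a$.

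Replacing $b_k$ by $v$ raises the gain by $Z-g$, and by (\ref{e:sym}) the new usage of layer $k$ is at most $BZ$. The score cannot rise, so (\ref{e:psi}) gives
\[
Z-g\ \le\ \psi_a(B^2Z)\ \le\ Z/4+a\ln(4B^2).
\]
Hence $3g<\frac34Z+3a\le g+a\ln(4B^2)+3a$. That is,
\[
2g<(3+\ln4+2\Lambda)\,a<4\Lambda a,
\]
because $3+\ln4<2\ln16$. But deleting layer $k$ cannot raise the score either, so $g\ge4\Lambda(a_k-a_{k-1})\ge2\Lambda a$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:welfare}
For every bundle $S$, we have $\Gamma(b_k)-c(T_k)\ge V(S)-120\Lambda\,c(S)$.
\end{lemma}
\begin{proof}
The welfare is at least the score, and the plan of depth zero with bids $v_\emptyset$ has score zero. This settles the case $S=\emptyset$. Otherwise let $j\ge1$ be the least index with $c(S)\le a_j/4$. Then $a_j\le8c(S)$, so it suffices to show that the welfare is at least $V(S)-15\Lambda a_j$. Let
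\[
v=v_{T_k\cup S},\qquad R=\Delta(v,b_k)=V(T_k\cup S)-\Gamma(b_k).
\]

We first compare the plan with one that adds $S$ on top. Let $k'=\max\{j,k+1\}$. Repeat $T_k$ and $b_k$ in all layers strictly between $k$ and $k'$, and use $T_k\cup S$ and $v$ in layer $k'$. This is a plan, since $c(T_k\cup S)\le a_k/2+a_j/4\le a_{k'}/2$. Its gain is larger by $R$. The repeated layers have no usage, and by (\ref{e:sym}) the last layer has usage at most $BR$. Therefore
\[
R\ \le\ 4\Lambda a_{k'}+\psi_{a_{k'}}(B^2R)\ \le\ 4\Lambda a_{k'}+R/2+a_{k'}\ln(2B^2),
\]
which gives $R\le14\Lambda a_{k'}$. If $k<j$, then $k'=j$ and the welfare is at least $V(S)-R-a_k/2\ge V(S)-15\Lambda a_j$, as required.

Now suppose that $k\ge j$, so that $R\le28\Lambda a_k$. We compare the plan with one that replaces layers $j,\dots,k$ by a single layer $j$, with bundle $T'=T_{j-1}\cup S$ and bids $v'=v_{T'}$. Again $c(T')\le a_j/2$, and the gain of the new plan is $V(T')\ge V(S)$. By (\ref{e:sym}), (\ref{e:gain}) and the monotonicity of $V$, the usage of the new layer is
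\[
Q'=\Delta(b_{j-1},v')\ \le\ B\,\Delta(v',b_{j-1})\ \le\ B\,\Delta(v,b_{j-1}).
\]
Inequality (\ref{e:tri}) implies that $\Delta(v,b_{l-1})\le2\big(\Delta(v,b_l)+BQ_l\big)$. We apply this to each of the $d=k-j+1$ removed layers and obtain
\[
BQ'\ \le\ 2^dB^2\Big(R+\sum_{l=j}^kBQ_l\Big).
\]
By (\ref{e:psi}), subadditivity, and the fact that $a_j\le a_l$ for $l\ge j$,
\[
\psi_{a_j}(BQ')\ \le\ (d+2\Lambda)\,a_j+\psi_{a_j}(R)+\sum_{l=j}^k\psi_{a_l}(BQ_l).
\]
Here $d\,a_j\le2^{d-1}a_j=a_k$. Also $\psi_{a_j}(R)\le a_k+a_j\ln(28\Lambda)\le a_k+2\Lambda a_j$, since $\Lambda\ge\ln16$. Thus
\begin{equation}\label{e:merge}
\psi_{a_j}(BQ')\ \le\ 2a_k+4\Lambda a_j+\sum_{l=j}^k\psi_{a_l}(BQ_l).
\end{equation}
The two plans agree below layer $j$, so comparing their scores gives
\[
\Gamma(b_k)-4\Lambda a_k-\sum_{l=j}^k\psi_{a_l}(BQ_l)\ \ge\ V(S)-4\Lambda a_j-\psi_{a_j}(BQ').
\]
Together with (\ref{e:merge}), this yields
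\[
\Gamma(b_k)\ \ge\ V(S)-8\Lambda a_j+(4\Lambda-2)\,a_k.
\]
The last term exceeds $c(T_k)$, so the welfare is at least $V(S)-8\Lambda a_j$.
\end{proof}

Since $\Lambda\le4\ln K$, Theorem \ref{t:main} follows from Lemmas \ref{l:solvent} and \ref{l:welfare}.

The layers have different jobs. The top layer pays for all of the data. The lower layers absorb the value that cheap sources can deliver, so that an expensive source is judged only by what it adds. Their penalties may be very large, but by (\ref{e:merge}) they cancel when the chosen plan is compared with an alternative.

The proof used little about the second price rule, and it extends to bidders with multidimensional values, such as those in position auctions.

\begin{observation}
Let values and bids lie in a compact convex subset of $\mathbb{R}^d$. Suppose that each advertiser faces a fixed truthful auction in which the bid $b$ yields a continuous expected allocation $x(b)$, worth $v\cdot x(b)$. If $H(t)=(v-r)\cdot x(r+t(v-r))$ satisfies $H(1/K)-H(0)\le\frac12(H(1)-H(0))$ for all $r,v$, where $K\ge2$, then Theorem \ref{t:main} continues to hold.
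\end{observation}
\begin{proof}
Let $D(v,b)$ be the utility lost by bidding $b$ with value $v$, and let the meter charge $\lambda D(r,b)$ in expectation, by comparing the results of the bids $r$ and $b$. Identity (\ref{e:gain}) is unchanged. Utility is affine in the value, so by truthfulness $b=(v+\lambda r)/(1+\lambda)$ minimizes $D(v,b)+\lambda D(r,b)$. The function $H$ is nondecreasing, and for $b=r+\alpha(v-r)$ the envelope theorem gives
\[
D(v,b)=\int_\alpha^1(1-t)\,dH(t),\qquad D(r,b)=\int_0^\alpha t\,dH(t).
\]
The proof of Lemma \ref{l:regular} now applies with $dH$ in place of $dF$. The proof of the theorem needs only that lemma, (\ref{e:gain}), and the continuity of $D$.
\end{proof}

\section{A Marketplace with Private Costs}
\label{sec:private}

Suppose next that each source belongs to a different provider, who alone knows its cost. This adds the difficulty of bilateral trade \cite{MySa}. Consider a deterministic mechanism that only sells access, with one advertiser and one provider. If it must trade whenever $V>\beta c$, then truthfulness and individual rationality let it charge at most $\beta c$ and force it to pay at least $V/\beta$. For every $\beta$, it runs a deficit when $V/c$ is large. A meter avoids this, because its revenue grows with $V$.

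\begin{theorem}\label{t:private}
Suppose that every $F_i$ is $K$-regular, and let $0<\epsilon<1$. There is a solvent mechanism, truthful and individually rational for both advertisers and providers, whose welfare is at least
\[
\max_S\ \Big[(1-\epsilon)V(S)-\frac{16\,m\ln K}{\epsilon}\,c(S)\Big].
\]
\end{theorem}
\begin{proof}
When a bundle $S$ is bought, each advertiser uses it for free with probability $1-\epsilon$, and faces the random meter otherwise. Let $N_i(S)$ be her net gain, and let $N(S)=\sum_iN_i(S)$. By Theorem \ref{t:share}(a), $(1-\epsilon)V(S)\le N(S)\le V(S)$, and the fees total at least $\epsilon V(S)/(16\ln K)$.

Let $W=16\,m\ln K/\epsilon$. Choose $S^*$ to maximize $N(S)-Wc(S)$. Let $J$ be the maximum, and let $J_{-s}\in[0,J]$ be the maximum over bundles without $s$. Advertisers pay their VCG charges for the virtual cost $Wc(S)$. Each provider $s\in S^*$ receives $c_s+(J-J_{-s})/W$, computed from the reports, and the other providers receive nothing.

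The utility of provider $s$ is $1/W$ times the difference between the objective at $S^*$, evaluated with her true cost, and $J_{-s}$. Her report does not affect $J_{-s}$, so honesty is optimal and gives her nonnegative utility. The providers receive at most
\[
c(S^*)+\frac{mJ}{W}\ \le\ \frac{m\,N(S^*)}{W}\ \le\ \frac{\epsilon V(S^*)}{16\ln K}
\]
in total, which the fees cover. Finally, the welfare is at least $N(S^*)-c(S^*)\ge J$, and $J\ge(1-\epsilon)V(S)-Wc(S)$ for every $S$.
\end{proof}

Compared with Theorem \ref{t:main}, we have given up a fraction of the value and a factor of $m$ in the cost. We show next that both losses are necessary.

\section{Limits on Any Marketplace}
\label{sec:limits}

In this section all advertisers face the same price distribution $F$. We allow arbitrary mechanisms. They may know $F$, randomize, garble the data, and make any charges.

Call $\rho$ a {\em ceiling} for $F$ if there are a binary source and a finitely supported prior over types, under which the source has mean value $\mu>0$, such that every truthful, individually rational mechanism for one advertiser collects at most $\rho\mu$ on average.

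\begin{lemma}\label{l:ceiling}
Every $\rho>2/\ln K(F)$ is a ceiling for $F$. If $F$ is uniform on $[0,1]$, so is every $\rho>1/4$.
\end{lemma}
\begin{proof}
Fix $r\in[0,1)$ and a distribution $G$ on points $v_1<\dots<v_N$ of $[r,1]$, with $v_N>r$. The source identifies a segment $h$ of probability $\eta$. An advertiser of type $j$ has no data of her own, and has value $v_j$ on $h$ and $r$ elsewhere. Her type is drawn from $G$. By (\ref{e:ref}) and the continuity of $F$, her value for the source is
\[
\eta D(v_j,r)-D\big(r+\eta(v_j-r),r\big)=\eta D(v_j,r)-o(\eta)\qquad\text{as }\eta\to0.
\]

We bound the revenue as in \cite{Myerson}. Let $x_j$ be the probability that type $j$ wins an impression in $h$. Let $\eta u_j$ be her utility minus the utility of always bidding $r$. Individual rationality gives $u_j\ge0$. Truthfulness gives $u_j\ge u_{j'}+(v_j-v_{j'})(x_{j'}-F(r))$ for all $j,j'$, so $x_j$ is nondecreasing in $j$. For $z>F(r)$, let $t(z)$ be the least $v_j$ with $x_j>z$, or $\infty$ if there is none. Summing the constraints between adjacent types, starting from the first type with $x_j>F(r)$, we obtain
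\[
u_j\ \ge\ \int_{F(r)}^1(v_j-t(z))^+\,dz.
\]
Outside $h$, no bid creates more surplus than $r$. On $h$, winning with probability $x$ costs at least $\int_0^xF^{-1}(z)\,dz$. The charge to type $j$ is her surplus from the auction minus her utility, so it is at most
\[
\eta\Big[\int_{F(r)}^{x_j}\big(v_j-F^{-1}(z)\big)\,dz-u_j\Big]\ \le\ \eta\int_{\{z>F(r)\,:\ t(z)\le v_j\}}\big(t(z)-F^{-1}(z)\big)\,dz.
\]
(If $x_j\le F(r)$, the left side is nonpositive and the right side is zero.) Values $z>F(1)$ make no positive contribution. Averaging over $G$ therefore bounds the revenue by $\eta P(G)$, where
\[
P(G)=\int_r^1\sup_t\,(t-p)\Pr_G[v\ge t]\ dF(p).
\]
Taking $\eta$ small shows that every $\rho>P(G)/\E_GD(v,r)$ is a ceiling. This remains true without finite support, since rounding $v$ down to a fine grid does not increase $P(G)$ and changes $\E_GD(v,r)$ arbitrarily little. The mirror statement holds for distributions on $[0,r]$: replace $v$ and $p$ by $1-v$ and $1-p$, and exchange winning with losing.

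Now let $1<\kappa<K(F)$. There is an interval $[r,b]$, of probability $M$ say, that has more than half of its probability within $\delta=|b-r|/\kappa$ of $r$. By symmetry assume that $b>r$. Let $v-r$ lie in $[\delta,\kappa\delta]$, with $\Pr[v-r\ge y]=\delta/y$ on that range. The integrand of $P(G)$ is at most $\delta$, and it vanishes for $p\ge b$. So $P(G)\le\delta M$. On the other hand,
\[
\E_GD(v,r)\ \ge\ \frac M2\,\E[v-r-\delta]\ =\ \frac{M\delta\ln\kappa}{2}.
\]
Letting $\kappa$ tend to $K(F)$ proves the first claim.

For uniform prices, take $r=0$ and $\Pr[v\ge t]=\min\{1,\delta^2/t^2\}$ for $t\le1$. The integrand of $P(G)$ is at most $\min\{\delta,\delta^2/(4p)\}$, so $P(G)\le\delta^2+\frac14\delta^2\ln(1/\delta)$. Also $\E_GD(v,0)=\E v^2/2\ge\delta^2\ln(1/\delta)$. Letting $\delta$ tend to $0$ proves the second claim.
\end{proof}

So the random meter, run with $K=K(F)$, is within a factor of $32$ of the best share that can be guaranteed. For uniform prices the meter with rate $1$ is exactly optimal. The same ceiling limits what a marketplace can afford to buy.

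\begin{theorem}\label{t:lower}
Suppose that for one source, and for every $n$ and every known cost $c$, there is a truthful, individually rational and solvent mechanism with welfare at least $V-\beta c$ at every profile. Then $\beta\ge\frac18\ln K(F)$. If $F$ is uniform on $[0,1]$ and the purchase decisions are deterministic, then $\beta\ge4$.
\end{theorem}
\begin{proof}
Let $\rho$ be a ceiling, and draw $n$ types independently from the corresponding prior. Fixing the other types leaves a truthful, individually rational mechanism for each advertiser, so the expected charges total at most $n\rho\mu$. Set $c=\tau n\rho\mu$ with $\tau>1$. By solvency, the source is bought with probability at most $1/\tau$.

The welfare is at most $V$ if the source is bought, and at most $0$ otherwise. Since $\E|V-n\mu|=O(\sqrt n)$, we have
\[
n\mu-\beta\tau n\rho\mu\ \le\ n\mu/\tau+O(\sqrt n).
\]
Taking $\tau=2$ and $n\to\infty$ gives $\beta\ge1/(4\rho)$, and the first claim follows from Lemma \ref{l:ceiling}.

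A deterministic mechanism must buy whenever $V>\beta c$. If $\beta\tau\rho<1$, this event has probability tending to $1$, which contradicts the bound $1/\tau$. So $\beta\ge1/(\tau\rho)$. Letting $\tau\to1$ and $\rho\to1/4$ gives the second claim.
\end{proof}

Thus Theorem \ref{t:main} has the right order for every $F$, and the constant $4$ in Theorem \ref{t:uniform} is the best possible for deterministic mechanisms. With private costs, complementary sources make things worse, since each provider can hold up the whole purchase.

\begin{theorem}\label{t:lower2}
Consider one advertiser and $m$ providers with private costs. Suppose that a mechanism is solvent, is truthful and individually rational on both sides, and has welfare at least $\theta V(S)-\beta c(S)$ for every $S$ at every profile, where $\frac12\le\theta\le1$ and $0<\beta<\infty$. Then $\beta\ge\frac{m}{32}\ln K(F)$ and $\theta<1$.
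\end{theorem}
\begin{proof}
Take a ceiling $\rho$, with the segment $h$ and the prior from the proof of Lemma \ref{l:ceiling}. Let the $m$ signals be bits that are uniformly random subject to their parity being the indicator of $h$. Every proper subset of the sources is then worthless. Let $V$ be the advertiser's value for the full set.

Suppose that provider $s$ has cost $y=V/(4\beta)$ and that all other costs are zero. The welfare is at least $V/4$, so the full set is bought with probability at least $1/4$ when $V>0$. By individual rationality, $s$ is paid at least $y/4$. She can still report $y$ when her true cost is zero. Hence, when all costs are zero, each provider is paid at least $V/(16\beta)$. Averaging over the prior and using solvency gives $m\mu/(16\beta)\le\rho\mu$. The bound on $\beta$ follows from Lemma \ref{l:ceiling}.

Now suppose that $\theta=1$, and keep all costs at zero. Fix $r\in(0,1)$, and consider the types with value $v\in[r,1]$ on $h$ and $r$ elsewhere. Each must receive the full gain $V$ from her bids, so she wins on $h$ with probability $F(v)$. By the envelope theorem her utility has derivative $\eta F(v)$, as does her surplus from the auction. All these types therefore pay the same charge. This charge is nonpositive, because the type $v=r$ has no use for the data. But for $v>r$ the providers receive a positive amount, which contradicts solvency.
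\end{proof}

\section{Conclusion}

The distribution of competing bids shapes what targeting data is worth \cite{BHV}. For price-taking advertisers, we have shown that it also determines, up to constant factors, how much of that value a seller can be sure to collect and how much welfare a self-financing marketplace must give up. The main question left open is whether similar guarantees hold when the customers of the marketplace bid against one another. It would also be useful to allow budgets, and to find signal structures for which the layered mechanism can be computed efficiently.

\end{document}
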